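\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\D}{\mathcal{D}_{\mathcal{S}}}
\newcommand{\rt}{\mathsf{r}}
\newcommand{\Free}{\mathsf{Free}}
\newcommand{\hi}{\mathsf{hi}}
\newcommand{\lo}{\mathsf{lo}}
\newcommand{\Up}{\mathsf{U}}
\newcommand{\Lw}{\mathsf{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}

\title{Computing the Skorokhod Distance between\\
Ultimately Periodic Polygonal Traces}
\author{Claude}
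\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{Skorokhod distance} compares two traces up to a distortion of time,
and charges both for the distortion and for the remaining mismatch in values.
Majumdar and Prabhu showed how to compute it for finite polygonal traces.
Oscillators and periodic controllers, however, run forever. When two of them
have different periods, their joint behavior repeats only after a common
multiple of the periods, which may be exponentially large or may not exist.

We compute the exact distance over the whole infinite horizon, with a number of
operations that does not depend on the periods. Consider two ultimately
periodic polygonal traces, given by $m_x$ and $m_y$ segments, in a fixed
dimension with the $L_1$, $L_2$ or $L_\infty$ norm. Given the greatest common
divisor of the periods (zero if they are incommensurable), we solve the decision
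problem in $O(m_xm_y)$ time and compute the distance in
$O(m_xm_y\log^2(m_xm_y))$ time, on a real RAM with rounding. For rational data
the algorithms are polynomial in the bit model. They rest on a min--max formula
for the least timing distortion that achieves a given value tolerance. In
contrast, if each coordinate has its own period and the dimension is part of
the input, then approximating the distance for $L_\infty$ within any factor
below $2$ is \#P-hard.
\end{abstract}

\section{Introduction}

The Skorokhod distance measures how well one continuous or hybrid system
conforms to another. It compares a trace $x$ with a retimed copy $y\circ\rt$ of
a trace $y$, and charges the larger of the timing distortion
$\sup_t|\rt(t)-t|$ and the value mismatch $\sup_t\norm{x(t)-y(\rt(t))}$.
Majumdar and Prabhu~\cite{MP15} gave an exact algorithm for finite polygonal
traces, by a reduction to the Fr\'echet distance. For traces with $m_x$ and
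$m_y$ segments in a fixed dimension, they solve the decision problem in
$O(m_xm_y)$ time.

Many of the systems one wants to compare never stop. The simplest finite
description of an infinite behavior is a \emph{lasso}: an initial transient,
followed by a cycle that is repeated forever. Suppose that $x$ and $y$ are
lassos with periods $P$ and $Q$. Can their distance over all of $\R_+$ be
computed efficiently from the two descriptions?

The difficulty lies in the timing term, which the Fr\'echet distance does not
have. The set of time pairs $(t,s)$ at which $x(t)$ is close to $y(s)$ is
eventually periodic in each variable, so it folds into a finite diagram. The
timing term confines the matching to a diagonal strip, and the strip does not
fold. Its contents repeat only with the least common multiple of $P$ and $Q$,
if there is one. Examining a prefix does not help: two traces with at most five
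segments per period can have distance $1$ for exponentially many periods and
distance $2$ overall (Example~\ref{ex:gcd}). One can fold the diagram and keep
the time difference in a counter that must stay in an interval. In general
weighted graphs, however, the existence of such an infinite walk is
NP-hard~\cite{BFLMS08}, and the corresponding reachability problem is
PSPACE-complete~\cite{FJ15}.

\smallskip\noindent\textbf{Our Contributions.}
We show that, apart from one gcd computation, the decision problem for two
lassos can be solved within the bound of~\cite{MP15} for two finite traces of
the same size.
\begin{enumerate}
\item We prove a min--max formula for the least timing distortion that achieves
a value tolerance $\eps$, for arbitrary polygonal traces on $\R_+$
(Theorem~\ref{thm:minmax}). It reduces the two-sided timing constraint to two
one-sided problems. If no matching exists, the failure is visible either at the
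origin or in a single cell, where one way out forces $y$ too far ahead of $x$
and the other forces it too far behind. For lassos the formula becomes a
maximum of $O(m_xm_y)$ explicit terms (Theorem~\ref{thm:formula}).

\item Given the gcd of the periods, we decide whether the distance between two
lassos is at most $\delta$ in $O(m_xm_y)$ time, and we compute it exactly in
$O(m_xm_y\log^2(m_xm_y))$ time (Theorems~\ref{thm:decision}
and~\ref{thm:value}). These bounds are for a real RAM with rounding, a fixed
dimension, and the $L_1$, $L_2$ and $L_\infty$ norms. The periods may be
incommensurable, and no window is imposed on the retimings. For rational data
the algorithms are polynomial in the bit model, in any dimension.

\item We show that it matters that the coordinates of a trace share a period.
If each coordinate of one trace is given with its own period, and the dimension
is part of the input, then approximating the distance for $L_\infty$ within a
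factor below $2$ is \#P-hard (Theorem~\ref{thm:hard}).
\end{enumerate}

\smallskip\noindent\textbf{Related Work.}
We know of no earlier algorithm for the Skorokhod distance between infinite
traces. The streaming monitor of Deshmukh, Majumdar and Prabhu~\cite{DMP15}
handles long finite traces under a window restriction, in time proportional to
their length. The closest geometric problem is the Fr\'echet distance between
closed curves. Alt and Godau~\cite{AG95} gave the first algorithm for it, and
its decision version can be solved in $O(m_xm_y)$ time~\cite{MSSZ14,SVY16}.
There, one turn of a curve is matched with one turn of the other, and time plays
no role. For strings, Gaevoy, Zolotov and Tiskin~\cite{GZT25} compute a longest
common subsequence score of two finite powers without expanding them.

Several of our tools are known. The free space diagram is from~\cite{AG95}, as
is the use of parametric search~\cite{Meg83} for curve distances. Afshani and
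Driemel~\cite{AD18} describe matchings by sequences of cells subject to
pairwise conditions. Lemma~\ref{lem:mono} is an uncrossing argument of the kind
used in~\cite{AG95,SVY16}, and in the theory of minimal orbits on the
torus~\cite{Ban88}. Vodolazskiy~\cite{Vod21} removes dead ends from a wrapped
diagram to compute the discrete Fr\'echet distance of closed curves, and
Section~\ref{sec:live} is a continuous counterpart of that step. Our hardness
proof uses the Chinese remainder encoding of Stockmeyer and Meyer~\cite{SM73},
and is similar in spirit to Lohrey's PP-hardness result for subsequences of
compressed strings~\cite{Loh11}.

\smallskip\noindent\textbf{Outline of the Paper.}
Section~\ref{sec:setting} defines the problem, and Section~\ref{sec:stairs}
replaces retimings by combinatorial objects. Section~\ref{sec:minmax} proves the
min--max formula. Section~\ref{sec:compute} computes the quantities that occur
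in it, and Section~\ref{sec:algorithm} assembles the algorithms.
Section~\ref{sec:lower} gives the lower bounds, and
Section~\ref{sec:conclusion} lists open questions.

\section{Skorokhod Distances between Infinite Traces}
\label{sec:setting}

Let $\R^n$ carry a norm $\norm{\cdot}$, and let $\Nat=\{0,1,\dots\}$. A
\emph{polygonal trace} is a continuous map $x:\R_+\to\R^n$ that is affine
between consecutive \emph{sample times} $0=t_0<t_1<\cdots$, where
$t_i\to\infty$. The sample times of a second trace $y$ are written $s_j$. A
\emph{retiming} is an increasing homeomorphism $\rt$ of $\R_+$.

\begin{definition}[Skorokhod Distance]
The distance between the traces $x$ and $y$ is
\[
\D(x,y)=\inf_{\rt}\ \max\Big(\sup_{t\ge0}|\rt(t)-t|,\
\sup_{t\ge0}\norm{x(t)-y(\rt(t))}\Big).
\]
\end{definition}

This is the definition of~\cite{MP15} with $\R_+$ as the time domain. In
particular, late errors are not discounted.

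\begin{definition}[Lasso Traces]
A polygonal trace $x$ is a \emph{lasso} of \emph{size} $m_x$ and \emph{period}
$P$ if there is an integer $0\le k_x<m_x$ such that, with $p=m_x-k_x$,
\[
t_{i+p}=t_i+P\quad\text{and}\quad x(t_{i+p})=x(t_i)
\qquad\text{for all }i\ge k_x.
\]
It is given by $k_x$ and the samples $(t_i,x(t_i))$ for $0\le i\le m_x$.
\end{definition}

The corresponding parameters of $y$ are $m_y$, $Q$ and $k_y$, and we put
$N=m_xm_y$. If $P/Q$ is rational, let $g=\gcd(P,Q)$ be the largest real number
with $P,Q\in g\Z$. Otherwise let $g=0$.

\begin{example}[Late Conflicts]
\label{ex:gcd}
For integers $a,b\ge2$, consider the scalar traces
\[
x(t)=\max\big(0,\,1-\dist(t,10a\Z)\big),\qquad
y(s)=-\min\Big(1,\,\max\big(0,\,3-\dist(s,10+10b\Z)\big)\Big).
\]
They are lassos of sizes $3$ and $5$. The first has spikes of height $1$. The
second has dips, and equals $-1$ within distance $2$ of the center of a dip.

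If $\gcd(a,b)>1$, no spike overlaps a dip. The identity retiming then has cost
$1$, which is also the mismatch at time $0$, so $\D(x,y)=1$. If $\gcd(a,b)=1$,
some spike and some dip have the same center. Every retiming of distortion at
most $2$ has mismatch $2$ there, so $\D(x,y)=2$. For $b=a+1$, the first common
center is at time $10a^2$. Thus the first conflict can come after a number of
periods exponential in the input length, and any algorithm for the distance
must be able to test coprimality.\qed
\end{example}

\noindent\textbf{Model of Computation.}
As is usual for Fr\'echet distances, we count operations on a real RAM that can
find the real roots of polynomials of bounded degree. The number $g$ is part of
the input. We also allow rounding, which we use only to find the multiples of
$P$, $Q$ or $g$ nearest to a given number. For rational data, $g$ is obtained by
Euclid's algorithm, and Theorem~\ref{thm:value} bounds the bit complexity.

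\section{From Retimings to Staircases}
\label{sec:stairs}

\subsection{The Free Space}

For polygonal traces $x,y$ and $\eps\ge0$, the \emph{free space} is
\[
\Free_\eps=\{(t,s)\in\R_+^2 \mid \norm{x(t)-y(s)}\le\eps\}.
\]
We draw $t$ horizontally. The \emph{lag} of a point is $u(t,s)=s-t$. It is
convenient to keep the tolerances for value and for time separate.

\begin{definition}[Matchings]
For $\eps,\tau\in\R_+$, an \emph{$(\eps,\tau)$-matching} is a curve
$\theta\mapsto(t(\theta),s(\theta))$ in $\Free_\eps$, defined for $\theta\ge0$,
whose coordinates are non-decreasing and satisfy $t(\theta)+s(\theta)=\theta$
and $|s(\theta)-t(\theta)|\le\tau$. The \emph{least distortion} $\tau^*(\eps)$
is the infimum of the $\tau$ for which such a matching exists, with
$\inf\emptyset=\infty$.
\end{definition}

A matching starts at the origin, and both its coordinates are $1$-Lipschitz and
unbounded.

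\begin{lemma}
\label{lem:matching}
For lassos $x$ and $y$, we have $\D(x,y)\le\delta$ iff there is a
$(\delta,\delta)$-matching.
\end{lemma}
\begin{proof}
The graph of a retiming of cost at most $\delta+\eta$, parameterized by $t+s$,
is a $(\delta+\eta,\delta+\eta)$-matching. By the Arzel\`a--Ascoli theorem, such
matchings converge locally uniformly along some sequence $\eta\to0$. The limit
is a $(\delta,\delta)$-matching.

Conversely, add $\eta\theta/(1+\theta)$ to both coordinates of a
$(\delta,\delta)$-matching. Both become strictly increasing, so the new curve is
the graph of a retiming. The lags are unchanged. Lassos are Lipschitz, so the
mismatch is at most $\delta+O(\eta)$.
\end{proof}

\subsection{Staircases}

Fix $\eps$. The \emph{cell} $(i,j)$, in column $i$ and row $j$, is
$[t_i,t_{i+1}]\times[s_j,s_{j+1}]$. The free space within a cell is convex,
since it is a sublevel set of the norm of an affine map. Let $v_{i,j}$ be the
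left side of the cell and $h_{i,j}$ its bottom side. We say that these two
\emph{edges} \emph{enter} the cell, and that $v_{i+1,j}$ and $h_{i,j+1}$
\emph{leave} it. Put $o=v_{0,0}$.

The \emph{gate} of an edge $e$ is the closed interval $e\cap\Free_\eps$. If it
is non-empty, let $u^-(e)$ and $u^+(e)$ be the least and the greatest lag on it.
For two edges on the same grid line, write $e\preceq e'$ if $e'$ equals $e$,
lies above it, or lies to its left. The lag increases in these directions, so
for non-empty gates
\begin{equation}
\label{eq:order}
e\preceq e'\quad\Longrightarrow\quad
u^-(e)\le u^-(e')\ \text{ and }\ u^+(e)\le u^+(e').
\end{equation}

A \emph{run} is a finite sequence of parallel edges of the form
$v_{i,j},v_{i+1,j},\dots,v_{k,j}$ or $h_{i,j},h_{i,j+1},\dots,h_{i,k}$. It is
\emph{passable} if one can pick a point in each gate so that the points are
non-decreasing in both coordinates. Write the successive gates as $[a_l,b_l]$,
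in the coordinate that varies along the edges. By picking running maxima of the
$a_l$, we see that the run is passable iff its gates are non-empty and
\begin{equation}
\label{eq:passable}
a_l\le b_{l'}\qquad\text{for all }l\le l'.
\end{equation}

\begin{definition}[Staircases]
A \emph{staircase from $e_0$} is a sequence $e_0,e_1,\dots$ of edges, infinitely
many of each orientation, in which $e_{k+1}$ leaves the cell that $e_k$ enters.
It is \emph{free} if all its maximal runs are passable. For a free staircase or
a passable run $A$, let
\[
\hi(A)=\sup_{e\in A}u^-(e),\qquad \lo(A)=\inf_{e\in A}u^+(e).
\]
\end{definition}

Every suffix of a free staircase is free. Also, there is no condition between
different maximal runs. So the part of a free staircase that begins with the
first edge $d$ of a maximal run can be replaced by any free staircase from $d$.

The next proposition shows that the timing constraint can be checked on each
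gate separately.

\begin{proposition}[From Matchings to Staircases]
\label{prop:stairs}
An $(\eps,\tau)$-matching exists iff $(0,0)\in\Free_\eps$ and there is a free
staircase $A$ from $o$ with $\hi(A)\le\tau$ and $\lo(A)\ge-\tau$.
\end{proposition}
\begin{proof}
Given a matching, list the lines $t=t_i$ and $s=s_j$, for $i,j\ge1$, in the
order in which it first reaches them, breaking ties arbitrarily. Crossing the
lines in this order defines a staircase from $o$. The edge $o$ contains the
origin, and every later edge contains the point at which the matching first
reaches its line. These points are free, are non-decreasing, and have lags in
$[-\tau,\tau]$. Hence the staircase has the required properties.

Conversely, let $v_{i,j},\dots,v_{k,j}$ be a maximal run of $A$, with gates
$[a_l,b_l]$ for $i\le l\le k$. On $v_{l,j}$, pick the point of height
\[
c_l=\max(a_i,\dots,a_l,\ t_l-\tau).
\]
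These heights are non-decreasing. We have $c_l\le b_l$, by~\eqref{eq:passable}
and because $b_l-t_l\ge\lo(A)\ge-\tau$. We have $c_l\le t_l+\tau$, because
$a_{l'}\le t_{l'}+\tau\le t_l+\tau$ for $i\le l'\le l$. So each point lies in its
gate and has lag in $[-\tau,\tau]$. On $o$, the point picked is the origin. Runs
of horizontal edges are treated symmetrically.

Two consecutive points from different runs lie on the left and top sides of a
cell, or on its bottom and right sides, so they too are in non-decreasing order.
Join consecutive points by segments. By convexity the resulting curve is free
and has lags in $[-\tau,\tau]$. Parameterized by $t+s$, it is a matching.
\end{proof}

\section{A Min--Max Formula for the Timing Distortion}
\label{sec:minmax}

In this section $\eps$ is fixed and the norm is arbitrary. Periodicity is not
used until Section~\ref{sec:folding}.

\subsection{Two Potentials}

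\begin{definition}[Live Edges and Potentials]
An edge $e$ is \emph{live} if there is a free staircase from $e$. Its
\emph{potentials} are then
\[
\Up(e)=\inf_A\hi(A)\in(-\infty,\infty],\qquad
\Lw(e)=\sup_A\lo(A)\in[-\infty,\infty),
\]
where $A$ ranges over the free staircases from $e$.
\end{definition}

Each potential concerns only one side of the strip $|u|\le\tau$, and the two
are optimized by different staircases. If $e$ occurs in a free staircase $A$,
then $e$ is live, $\Up(e)\le\hi(A)$ and $\Lw(e)\ge\lo(A)$.

Exchanging $x$ and $y$ swaps vertical and horizontal edges, negates the lag,
reverses $\preceq$, and replaces $(\Up,\Lw)$ by $(-\Lw,-\Up)$. This is the
\emph{symmetry} to which we appeal below.

\begin{lemma}[Monotonicity]
\label{lem:mono}
If $e\preceq e'$ are live, then $\Up(e)\le\Up(e')$ and $\Lw(e)\le\Lw(e')$.
\end{lemma}
\begin{proof}
By symmetry, assume that both edges lie on the line $t=t_i$. A staircase $A$
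from an edge of this line corresponds to a non-decreasing unbounded sequence
$(A_k)_{k\ge i}$ of rows. Its edges are the $v_{k,A_k}$ and the $h_{k,l}$ with
$A_k<l\le A_{k+1}$. We prove two facts about free staircases $A,A'$ of this kind.

First, the pointwise minimum $B$ of $A$ and $A'$ is free. A run of horizontal
edges of $B$ lies in one column $k$, and is contained in the staircase that
attains the minimum at index $k$. A run of vertical edges of $B$ corresponds to
an interval $[k,k']$ on which $B$ is constant. The staircase that attains the
minimum at $k'$ is non-decreasing and at least $B$, so it equals $B$ on the
whole interval. Thus each run of $B$ is part of a passable run. The pointwise
maximum is free by the same argument, using the staircase that attains it at
$k+1$ in the first case and at $k$ in the second.

Second, if $A\le A'$ pointwise, then $\lo(A)\le\lo(A')$ and $\hi(A)\le\hi(A')$.
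Indeed, for each edge $f'$ of $A'$, the staircase $A$ crosses the line of $f'$
at an edge $f\preceq f'$, and \eqref{eq:order} applies to this pair. That proves
the claim for $\lo$. The edges of $A$ that are not paired in this way have the
form $h_{k,l}$ with $k\ge i$ and $l\le A'_i$. Their lags are at most
$s_{A'_i}-t_i\le u^-(v_{i,A'_i})$, which proves the claim for $\hi$.

Now take any free staircases $A$ from $e$ and $A'$ from $e'$. Their minimum
starts from $e$ and has $\hi$ at most $\hi(A')$. Their maximum starts from $e'$
and has $\lo$ at least $\lo(A)$.
\end{proof}

An \emph{exit} of a vertical edge $e=v_{i,j}$ is a live edge $h_{k,j+1}$, with
$k\ge i$, such that the run $v_{i,j},\dots,v_{k,j}$ is passable. Exits of
horizontal edges are defined symmetrically. An edge is live iff it has an exit.
We number the exits $d_1,d_2,\dots$ by increasing distance from $e$; there may
be infinitely many. Let $\rho_a$ be the run that leads from $e$ to $d_a$,
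including $e$ and excluding $d_a$. For $e=v_{i,j}$ we have
$d_1\succeq d_2\succeq\cdots$, and we put
\[
M(e)=\sup\{u^-(v_{k,j})\mid k\ge i\text{ and the gate of $v_{k,j}$ is non-empty}\}.
\]

\begin{lemma}[Recurrences]
\label{lem:rec}
For every live vertical edge $e$,
\[
\Lw(e)=\min\big(\lo(\rho_1),\,\Lw(d_1)\big),\qquad
\Up(e)=\max\big(M(e),\,\inf_a\Up(d_a)\big).
\]
For every live horizontal edge $e$, we have
$\Up(e)=\max\big(\hi(\rho_1),\Up(d_1)\big)$.
\end{lemma}
\begin{proof}
Let $e=v_{i,j}$. The free staircases from $e$ are exactly the runs $\rho_a$
followed by free staircases from $d_a$. Hence
\[
\Lw(e)=\sup_a\min\big(\lo(\rho_a),\Lw(d_a)\big),\qquad
\Up(e)=\inf_a\max\big(\hi(\rho_a),\Up(d_a)\big).
\]
The supremum is attained at $a=1$, because $\rho_1$ is a prefix of $\rho_a$ and
because of Lemma~\ref{lem:mono}. For $\Up$, note that $\hi(\rho_a)\le M(e)$, so
it remains to show that $\Up(e)\ge M(e)$. This follows from~\eqref{eq:order},
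since a staircase from $e$ crosses each line $t=t_k$, $k\ge i$, at an edge
$\succeq v_{k,j}$. The last claim is the symmetric form of the first.
\end{proof}

\subsection{Forks}

\begin{definition}[Forks]
A cell $C=(i,j)$ is a \emph{fork} if both edges that leave it are live. In this
case we put $\Up_C=\Up(h_{i,j+1})$ and $\Lw_C=\Lw(v_{i+1,j})$.
\end{definition}

Leaving $C$ through the top forces the lag up to $\Up_C$, and leaving it to the
right forces the lag down to $\Lw_C$. By monotonicity, this dilemma affects even
the matchings that never visit $C$. The next theorem shows that, apart from the
start, there is no other obstruction.

\begin{theorem}[Min--Max Formula]
\label{thm:minmax}
Let $x,y$ be polygonal traces on $\R_+$. If $(0,0)\notin\Free_\eps$ or $o$ is
not live, then $\tau^*(\eps)=\infty$. Otherwise
\begin{equation}
\label{eq:minmax}
\tau^*(\eps)=\max\Big(\Up(o),\ -\Lw(o),\
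\sup_{C\text{ a fork}}\min(\Up_C,-\Lw_C)\Big).
\end{equation}
An $(\eps,\tau)$-matching exists for every finite $\tau\ge\tau^*(\eps)$.
\end{theorem}
\begin{proof}
The first claim follows from Proposition~\ref{prop:stairs}. Assume that the
origin is free and that $o$ is live. Then $\Up(o)\ge u^-(o)=0$. We show that an
$(\eps,\tau)$-matching exists iff $\tau$ is at least the right-hand side
of~\eqref{eq:minmax}.

\smallskip\noindent\emph{Necessity.}
Let $A$ be a staircase as in Proposition~\ref{prop:stairs}. Every edge of $A$,
and in particular $o$, has $\Up\le\tau$ and $\Lw\ge-\tau$. Let $C=(i,j)$ be a
fork. If $A$ crosses the line $t=t_{i+1}$ in a row at most $j$, it does so at an
edge $\preceq v_{i+1,j}$, and Lemma~\ref{lem:mono} gives $\Lw_C\ge-\tau$.
Otherwise $A$ crosses the line $s=s_{j+1}$ in a column at most $i$. It does so
at an edge $\succeq h_{i,j+1}$, and the lemma gives $\Up_C\le\tau$.

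\smallskip\noindent\emph{Sufficiency.}
Call a live edge \emph{safe} if it has $\Up\le\tau$ and $\Lw\ge-\tau$. By
hypothesis $o$ is safe. We claim that every safe edge $e$ has a safe exit $d_a$
with $\hi(\rho_a)\le\tau$ and $\lo(\rho_a)\ge-\tau$. Applying the claim
repeatedly, starting at $o$, gives the staircase required by
Proposition~\ref{prop:stairs}.

The hypothesis on forks is symmetric, so we may take $e$ to be vertical. Then
$\hi(\rho_a)\le M(e)\le\tau$ for all $a$. We go through the exits in order,
maintaining the invariant
\begin{equation}
\label{eq:invariant}
\lo(\rho_a)\ge-\tau\quad\text{and}\quad\Lw(d_a)\ge-\tau,
\end{equation}
and stop at the first exit with $\Up(d_a)\le\tau$. The invariant holds for $a=1$
by Lemma~\ref{lem:rec}.

Suppose that it holds for $a$, and that $\Up(d_1),\dots,\Up(d_a)>\tau$. Since
$\inf_b\Up(d_b)\le\Up(e)\le\tau$, the exit $d_{a+1}$ exists. Let $C$ be the cell
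with top side $d_a$, and let $e'$ be its right side. The run $\rho_{a+1}$
consists of $\rho_a$ followed by a run $\rho'$ that starts with $e'$. Hence $e'$
is live and $C$ is a fork. As $\Up_C>\tau$, the hypothesis gives
$\Lw(e')\ge-\tau$. Moreover, $d_{a+1}$ is the first exit of $e'$, since a live
edge between $d_a$ and $d_{a+1}$ would be an exit of $e$. So
Lemma~\ref{lem:rec}, applied to $e'$, gives $\lo(\rho')\ge-\tau$ and
$\Lw(d_{a+1})\ge-\tau$. This proves~\eqref{eq:invariant} for $a+1$.

The process stops, because along an infinite sequence of exits we would have
$\Lw(d_a)\le u^+(d_a)\to-\infty$. The exit at which it stops proves the claim.
\end{proof}

\subsection{The Formula for Lassos}
\label{sec:folding}

From now on $x$ and $y$ are lassos. For $i<m_x$ put $\bar\imath=i$. For
$i\ge m_x$ let $\bar\imath$ be the index in $[k_x,m_x)$ that is congruent to $i$
modulo $p$. Define $\bar\jmath$ for rows in the same way. The \emph{base} cells
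and edges are those with indices $i<m_x$ and $j<m_y$, so there are $N$ base
cells and $2N$ base edges. A cell or edge $e$ with indices $(i,j)$ is a
\emph{copy} of the base cell or edge $\bar e$ with indices
$(\bar\imath,\bar\jmath)$. Its \emph{shift} is
\[
\sigma(e)=(s_j-s_{\bar\jmath})-(t_i-t_{\bar\imath}).
\]
Consider the translation that takes the quadrant
$[t_{\bar\imath},\infty)\times[s_{\bar\jmath},\infty)$ to
$[t_i,\infty)\times[s_j,\infty)$. It preserves the grid and the free space, and
adds $\sigma(e)$ to every lag. Therefore $e$ is live iff $\bar e$ is live, and
then
\begin{equation}
\label{eq:shift}
\Up(e)=\Up(\bar e)+\sigma(e),\qquad \Lw(e)=\Lw(\bar e)+\sigma(e).
\end{equation}

For a base cell $C=(i,j)$, the closure of the set of shifts of its copies is
\[
\Sigma_C=
\begin{cases}
\{0\} & \text{if } i<k_x,\ j<k_y,\\
-P\Nat & \text{if } i\ge k_x,\ j<k_y,\\
Q\Nat & \text{if } i<k_x,\ j\ge k_y,\\
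g\Z & \text{if } i\ge k_x,\ j\ge k_y,\ g>0,\\
\R & \text{if } i\ge k_x,\ j\ge k_y,\ g=0.
\end{cases}
\]
In the last two cases the shifts are the numbers $bQ-aP$ with $a,b\in\Nat$. If
$g>0$, these are all the multiples of $g$: use B\'ezout's identity, and add a
multiple of $(Q/g,P/g)$ to $(a,b)$ to make both entries non-negative. If $g=0$,
they are dense, because every tail of the sequence $bQ$ is dense modulo $P$.

\begin{theorem}[Least Distortion for Lassos]
\label{thm:formula}
Let $x,y$ be lassos. Suppose that $(0,0)\in\Free_\eps$, that $o$ is live, and
that both potentials are finite on all live base edges. Then
\begin{equation}
\label{eq:formula}
\tau^*(\eps)=\max\left(\Up(o),\ -\Lw(o),\
\max_{C\text{ a base fork}}\left[\frac{\Up_C-\Lw_C}{2}
-\dist\Big(-\frac{\Up_C+\Lw_C}{2},\,\Sigma_C\Big)\right]\right).
\end{equation}
If one of the three assumptions fails, then $\tau^*(\eps)=\infty$.
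\end{theorem}
\begin{proof}
The forks are the copies of the base forks. By the translation above, a copy of
$C$ with shift $\sigma$ contributes to~\eqref{eq:minmax} the term
\[
\min(\Up_C+\sigma,\,-\Lw_C-\sigma)
=\frac{\Up_C-\Lw_C}{2}-\Big|\sigma+\frac{\Up_C+\Lw_C}{2}\Big|.
\]
Taking the supremum over the copies gives~\eqref{eq:formula}.

It remains to show that all potentials are finite when $\tau^*(\eps)$ is finite.
In that case there is a free staircase $A$ from $o$ with $\hi(A)<\infty$. Let
$e$ be live. A free staircase from $e$ has a maximal run that begins with an
edge $d=h_{i,j}$, where $i\ge k_x$ and $j\ge1$. The edges $h_{i+ap,j}$, for
$a\in\Nat$, are live and have $\Up(h_{i+ap,j})=\Up(d)-aP$. For large $a$ they
lie to the right of the edge at which $A$ crosses the line $s=s_j$. Then
Lemma~\ref{lem:mono} gives $\Up(d)-aP\le\hi(A)$. So $\Up(d)$ is finite, and
replacing the part of the staircase that begins with $d$ shows that $\Up(e)$ is
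finite. The claim for $\Lw$ follows by symmetry.
\end{proof}

\begin{remark}
The distance term in~\eqref{eq:formula} is the benefit of resonance between the
two cycles. For a fork in the periodic part of both traces it is at most $g/2$,
and it vanishes if the periods are incommensurable.
\end{remark}

\section{Computing the Live Edges and the Potentials}
\label{sec:compute}

We now compute the ingredients of~\eqref{eq:formula} in $O(N)$ time, given the
gates of the base edges. We describe the procedures for a row of vertical edges.
Columns of horizontal edges are handled symmetrically.

\subsection{Live Edges}
\label{sec:live}

Fix a row $j<m_y$. For $i<m_x$, let $R(i)$ be the largest $k\le3m_x$ such that
$v_{i,j},\dots,v_{k,j}$ is passable. If the gate of $v_{i,j}$ is empty, let
$R(i)=i-1$. Parts of passable runs are passable, so $R$ is non-decreasing.
By~\eqref{eq:passable}, a passable run can be extended by a non-empty gate
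$[a,b]$ iff $b$ is at least the largest lower endpoint in the run. Hence $R$ can
be computed in $O(m_x)$ time with a sliding window, whose maximum is maintained
in a double-ended queue.

If $R(i)=3m_x$, then \emph{every} run that starts with $v_{i,j}$ is passable. To
check~\eqref{eq:passable} for $i\le l\le l'$ with $l'>3m_x$, replace $l'$ by the
index congruent to it modulo $p$ in $[m_x+p,m_x+2p)$. If $l\ge m_x$, also
replace $l$ by the congruent index in $[m_x,m_x+p)$. The two intervals are
unchanged, and the new indices are in order and lie in $[i,3m_x]$.

Call the edges $h_{k,j+1}$ with $i\le k\le R(i)$ the \emph{candidates} of
$v_{i,j}$. If $R(i)<3m_x$, the exits of $v_{i,j}$ are its live candidates. If
$R(i)=3m_x$, the exits are all the live edges $h_{k,j+1}$ with $k\ge i$, and
each has the same base edge as some candidate. In both cases $v_{i,j}$ is live
iff it has a live candidate. It has infinitely many exits iff $R(i)=3m_x$ and it
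has a live candidate with $k\ge k_x$.

\begin{proposition}[Computing Live Edges]
\label{prop:live}
Given the gates of the base edges, the live base edges can be found in $O(N)$
time.
\end{proposition}
\begin{proof}
Start with all base edges. Repeatedly delete an edge none of whose candidates is
a copy of a remaining edge. By induction, no live edge is ever deleted. At the
end, every copy of a remaining edge starts a passable run that is followed by a
copy of a remaining edge of the other orientation. Repeating this step gives a
free staircase. So the remaining edges are exactly the live ones.

To implement the deletions, keep for each row $j<m_y$ a doubly linked list of
the positions $k\in[0,3m_x]$ for which the base edge of $h_{k,j+1}$ remains. Add
sentinels $-1$ and $3m_x+1$, and do the same for the columns. The lists have
total length $O(N)$, and each base edge stores pointers to its positions. For
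each row, tabulate $\iota(k)=\min\{i\mid R(i)\ge k\}$, with $\min\emptyset=m_x$.

Edges wait for deletion in a queue, which initially holds those with empty
gates. Deleting an edge removes its positions one at a time. Suppose that
position $k$ is removed from between $k^-$ and $k^+$. The edges $v_{i,j}$ that
thereby lose their last candidate are those with
\[
k^-<i\le k\qquad\text{and}\qquad\iota(k)\le i<\iota(k^+).
\]
These indices form an interval, and we add the corresponding edges to the queue.
An edge loses its last candidate at most once, so the total time is $O(N)$.
\end{proof}

\subsection{Potentials}

To each live base edge $e$ we assign a number $\lambda(e)$ and, in most cases,
an exit $\pi(e)$.
\begin{itemize}
\item If $e$ is horizontal, then $\lambda(e)=\hi(\rho_1)$ and $\pi(e)=d_1$.
\item If $e$ is vertical, then $\lambda(e)=M(e)$ and $\pi(e)$ is its last exit.
If there are infinitely many exits, $\pi(e)$ is undefined.
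\end{itemize}
By Lemmas~\ref{lem:mono} and~\ref{lem:rec} and by~\eqref{eq:shift}, we always
have $\Up(e)\ge\lambda(e)$, and whenever $\pi(e)$ is defined,
\begin{equation}
\label{eq:pointer}
\Up(e)=\max\Big(\lambda(e),\ \sigma(\pi(e))+\Up\big(\overline{\pi(e)}\big)\Big).
\end{equation}
The \emph{pointer graph} of $(x,y)$ has the live base edges as its nodes. It has
an arc from $e$ to $\overline{\pi(e)}$, of weight $\sigma(\pi(e))$, whenever
$\pi(e)$ is defined. Each node has at most one outgoing arc.

\begin{proposition}[Computing Potentials]
\label{prop:potentials}
If the pointer graph has a cycle of positive weight, then $\Up=\infty$ on that
cycle. Otherwise, for every node $e$,
\begin{equation}
\label{eq:paths}
\Up(e)=\max\{w+\lambda(f)\mid\text{there is a walk of weight $w$ from $e$ to $f$}\}<\infty,
\end{equation}
where the empty walk is allowed. Given the gates of the base edges, we can find
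a positive cycle, or else compute $\Up$ on all nodes, in $O(N)$ time.
\end{proposition}
\begin{proof}
Iterating~\eqref{eq:pointer} gives $\Up(e)\ge w+\lambda(f)$ for every walk. This
proves the first claim and one inequality in~\eqref{eq:paths}.

Assume that there is no positive cycle. If $\pi(f)$ is undefined, the shifts of
the exits of $f$ tend to $-\infty$. Temporarily let $\pi(f)$ be an exit of shift
at most $-K$, for each such $f$. For large $K$ the enlarged graph still has no
positive cycle, and every walk from $e$ that uses a new arc has value
$w+\lambda(f)<\lambda(e)$. Now follow the pointers from $e$ forever, and
concatenate translates of the corresponding runs. The result is a free
staircase. If a walk of weight $w$ leads to the node $f$, the next run starts
with a copy of $f$ of shift $w$, and its value of $\hi$ is at most
$w+\lambda(f)$. This proves the other inequality. Removing a cycle from a walk
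does not decrease its weight, so the maximum is attained by a simple path.

The graph can be built by a constant number of scans of each row up to index
$3m_x$, and of each column up to index $3m_y$. The last exit of $v_{i,j}$ is its
last live candidate. The number $M(v_{i,j})$ is a suffix maximum over
$i\le k\le3m_x$, since later edges are copies with smaller lags. The first exit
of a live edge $h_{i,j}$ is the first live edge $v_{i+1,l}$ with $l\ge j$. It is
found, together with $\hi(\rho_1)$, by scanning the column downwards.

The cycles of the graph are disjoint. Going once around a cycle gives its weight
and, if there is no positive cycle, the value of $\Up$ at one of its nodes. At a
node without an outgoing arc, \eqref{eq:paths} gives $\Up=\lambda$. All other
values follow by applying~\eqref{eq:pointer} backwards along the arcs.
\end{proof}

By symmetry, the pointer graph of $(y,x)$ yields $\Lw$ in the same time.

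\section{The Skorokhod Distance Algorithm}
\label{sec:algorithm}

\subsection{Algorithm for the Decision Problem}

Figure~\ref{fig:algo} collects the steps. Let $H$ be the time needed to compute
one gate. By~\cite{MP15}, we can take $H=O(n)$ for $L_2$ and $L_\infty$, and
$H=O(n^2)$ for $L_1$.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Input:} lassos $x,y$, the number $g$, and $\eps\ge0$.\qquad
\textbf{Output:} $\tau^*(\eps)$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Compute the gates of the base edges, and find the live base edges.
\item If $(0,0)\notin\Free_\eps$ or $o$ is not live, return $\infty$.
\item Build the pointer graphs of $(x,y)$ and $(y,x)$. If either has a positive
cycle, return $\infty$.
\item Compute $\Up$ and $\Lw$ on the live base edges, and return the value
of~\eqref{eq:formula}.
\end{enumerate}
\end{minipage}}
\caption{Computing the least timing distortion.}
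\label{fig:algo}
\end{figure}

\begin{theorem}[The Decision Problem]
\label{thm:decision}
Given lassos $x,y$ of sizes $m_x,m_y$, the number $g$, and $\eps\ge0$, the least
distortion $\tau^*(\eps)$ can be computed in $O(m_xm_yH)$ time. Within the same
bound one can decide whether $\D(x,y)\le\delta$.
\end{theorem}
\begin{proof}
The algorithm is correct by Theorem~\ref{thm:formula} and
Propositions~\ref{prop:live} and~\ref{prop:potentials}. The gates take $O(NH)$
time, and the potentials take $O(N)$ time. Each term of~\eqref{eq:formula} then
takes constant time, using~\eqref{eq:shift} and one rounding. By
Lemma~\ref{lem:matching} and Theorem~\ref{thm:minmax}, we have
$\D(x,y)\le\delta$ iff $\tau^*(\delta)\le\delta$.
\end{proof}

\subsection{Algorithm for the Value of the Distance}

For finite traces, the distance belongs to a finite list of critical
values~\cite{AG95,MP15}. For lassos the corresponding list can be infinite. We
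instead apply parametric search~\cite{Meg83} to the finite
formula~\eqref{eq:formula}.

\begin{theorem}[Computing the Skorokhod Distance]
\label{thm:value}
Let $x,y$ be lassos of sizes $m_x,m_y$ in $\R^n$, with the norm $L_1$, $L_2$ or
$L_\infty$, and let $N=m_xm_y$.
\begin{enumerate}
\item For fixed $n$, and given $g$, the distance $\D(x,y)$ can be computed
deterministically in $O(N\log^2N)$ time.
\item If all sample times and coordinates are rationals of at most $B$ bits,
then for any $n$ the distance can be computed exactly with
$N\cdot\poly(n,B,\log N)$ bit operations. It is rational for $L_1$ and
$L_\infty$, and algebraic of bounded degree for $L_2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $D=\D(x,y)$, and first test whether $D=0$. If not, we maintain an open
interval $J=(\delta_-,\delta_+)$ with $\delta_-<D\le\delta_+$. Initially
$\delta_-=0$ and $\delta_+=\sup\norm{x}+\sup\norm{y}$. To \emph{refine} $J$ by a
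set of $O(N)$ numbers means to shrink it, by binary search with
Theorem~\ref{thm:decision}, until it contains none of them. This takes
$O(N\log N)$ time. We use $O(\log N)$ refinements to make the outcome of the
test $\tau^*(\delta)\le\delta$ constant on $J$. The outcome is negative just
above $\delta_-$. It is then negative throughout $J$, and so $D=\delta_+$.

\smallskip\noindent\emph{Step 1: gates.}
Along an edge, the function $\norm{x(t)-y(s)}$ is convex. For $L_1$ and
$L_\infty$ it is piecewise affine with $O(n)$ pieces, and for $L_2$ it is the
square root of a quadratic. Refine by its minimum and by its values at the
endpoints and breakpoints, for all base edges. Now the origin is free on all of
$J$ or on none of it. Each gate is either empty throughout $J$, or has endpoints
of the form
\[
\alpha+\beta\delta\qquad\text{or}\qquad\alpha\pm\sqrt{\beta\delta^2-\gamma},
\]
with a positive radicand. Call such functions \emph{simple}. A sum of at most
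three simple functions is analytic on $J$ and algebraic of bounded degree. So it
vanishes identically, or has $O(1)$ zeros that can be found in constant time.
Thus one refinement fixes the outcomes of any $O(N)$ comparisons between simple
functions.

\smallskip\noindent\emph{Step 2: pointer graphs.}
Sort the endpoints of the base gates with a sorting network of depth
$O(\log N)$~\cite{AKS83}, using one refinement per layer.
By~\eqref{eq:passable}, the set of passable runs is now the same for all
$\delta\in J$. So are the live edges, the forks, and both pointer graphs with
their arc weights. If the algorithm of Figure~\ref{fig:algo} returns $\infty$ on
$J$, we are done. Assume that it does not.

\smallskip\noindent\emph{Step 3: potentials.}
Each $\lambda(e)$ is a maximum of simple functions over a known range of a row
or column. Compute the maxima over all ranges of length $1,2,4,\dots$, and then
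obtain $\lambda(e)$ from two of them. Next evaluate~\eqref{eq:paths} by pointer
doubling. If $\Up_k(e)$ is the maximum over walks with fewer than $2^k$ arcs,
and the walk with $2^k$ arcs from $e$ has weight $w$ and ends at $f$, then
\[
\Up_{k+1}(e)=\max\big(\Up_k(e),\,w+\Up_k(f)\big).
\]
If there is no such walk, then $\Up_{k+1}(e)=\Up_k(e)$. We have $\Up_k=\Up$ once
$2^k\ge2N$. Treat $\Lw$ symmetrically. Altogether there are $O(\log N)$ rounds of
$O(N)$ comparisons, and we use one refinement per round. Afterwards every
potential is a known simple function on $J$. Gates grow with $\delta$, so $\Up$
is non-increasing and $\Lw$ is non-decreasing.

\smallskip\noindent\emph{Step 4: the final inequalities.}
Refine by the zeros of $\Up(o)-\delta$, of $\Lw(o)+\delta$, and of
$\Up_C-\Lw_C-2\delta$ for all base forks $C$. The term of $C$
in~\eqref{eq:formula} exceeds $\delta$ iff $\Sigma_C$ meets the open interval
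\[
W_C(\delta)=(\delta-\Up_C,\ -\delta-\Lw_C).
\]
This interval is now empty throughout $J$ or non-empty throughout $J$. Only the
second case, with $\Sigma_C\ne\R$, needs more work. Both endpoints move strictly
inwards as $\delta$ grows. Hence the limit $c$ of the left endpoint, as
$\delta\to\delta_+$, lies in $W_C(\delta)$ for every $\delta\in J$. So
$W_C(\delta)$ meets $\Sigma_C$ iff it contains the largest element of $\Sigma_C$
that is at most $c$, or the smallest one that is at least $c$. Find these
elements, where they exist, by rounding. For each fork there are at most four
values of $\delta$ at which an endpoint equals one of them. One last refinement
by all these values makes the outcome of the test constant on $J$. This proves
the first part.

\smallskip
For the second part, Step~1 uses $O(nN)$ values, and each gate costs
$\poly(n)$ operations. The coefficients of the simple functions are computed
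from the data of one edge and from numbers $bQ-aP$ with $a,b\le\poly(N)$. These
coefficients, and the elements of $\Sigma_C$ used in Step~4, are rationals of
$\poly(n,B,\log N)$ bits. Hence every value by which we refine is a root of an
integer polynomial of bounded degree and of that size, and is rational for $L_1$
and $L_\infty$. At such a value, each comparison or rounding in the decision
procedure involves a bounded number of further square roots. It can therefore be
carried out exactly in $\poly(n,B,\log N)$ bit operations.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

\noindent\textbf{The Quadratic Factor.}
The decision problem for lassos contains that for the Fr\'echet distance. Given
two finite polygonal curves and $\delta>0$, parameterize both over $[0,\delta]$
and continue them by constants. A monotone free curve from $(0,0)$ to
$(\delta,\delta)$ extends along the diagonal to a $(\delta,\delta)$-matching.
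Conversely, truncating both coordinates of such a matching at $\delta$ gives
such a curve. So the two lassos have distance at most $\delta$ iff the curves
have Fr\'echet distance at most $\delta$. Bringmann~\cite{Bri14} showed that,
unless the Strong Exponential Time Hypothesis fails, the latter cannot be
decided in $O(m^{2-\eta})$ time for any $\eta>0$, for curves with $m$ vertices in
the Euclidean plane. Under that hypothesis, and on a word RAM, the same holds
for lassos of size $m$.

\smallskip\noindent\textbf{One Period per Coordinate.}
A \emph{multi-rate trace} is a trace whose coordinates are periodic scalar
polygonal traces, each given separately with its own period. Without retiming,
such traces are easy to compare in the $L_\infty$ norm. Indeed,
$\sup_t\norm{x(t)-y(t)}\le\eps$ holds iff $\tau^*(\eps)=0$ in every coordinate,
and Theorem~\ref{thm:decision} decides this. A common retiming couples the
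coordinates, and the problem then becomes as hard as counting.

\begin{theorem}[Multi-Rate Traces]
\label{thm:hard}
Let the input be a periodic polygonal trace $x$ and a multi-rate trace $y$, with
rational data, in $\R^n$ with the $L_\infty$ norm, where $n$ is part of the
input. Distinguishing $\D(x,y)\le1$ from $\D(x,y)\ge2$ is \#P-hard under
polynomial-time Turing reductions.
\end{theorem}
\begin{proof}
Computing the number $S$ of satisfying assignments of a monotone 2-CNF formula is
\#P-complete~\cite{Val79}. Given such a formula and an integer $K\ge1$ in binary,
we construct traces with $\D(x,y)\le1$ if $S\ge K$, and $\D(x,y)\ge2$ otherwise.
Binary search on $K$ then determines $S$.

Let the formula have $\nu$ variables, let $q_1,\dots,q_\nu$ be the first $\nu$
primes, and let $Z$ be their product. We impose the following conditions on an
integer $f$. For each variable $a$, the residue $f\bmod q_a$ is $0$ or $1$. For
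each clause, the residue of at least one of its variables is $1$. Number these
conditions $1,\dots,n-1$, and call $f$ \emph{good} if it satisfies all of them.
By the Chinese remainder theorem, any $Z$ consecutive integers include exactly
$S$ good ones.

Call the time interval $[f/Z,(f+1)/Z]$ \emph{frame} $f$. In every frame, the
coordinate $y_0$ interpolates the values $0,-1,1,0$ at the fractions
$0,\frac14,\frac34,1$ of the frame. For $1\le k<n$, the coordinate $y_k$ is zero
on the frames that satisfy condition $k$. On the other frames it interpolates
$0,-1,0$ at the fractions $0,\frac12,1$. Each coordinate has a period of at most
$q_\nu^2$ frames, so $y$ has a description of polynomial size. As a whole, $y$
has period $1$, so Lemma~\ref{lem:matching} applies to it. The trace $x$ has
period $1/K$, and interpolates the points
\[
\mathbf 0,\qquad(-2,1,\dots,1),\qquad(2,1,\dots,1),\qquad\mathbf 0
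\]
at the fractions $0,\frac13,\frac23,1$ of its period.

Suppose that $S\ge K$. Assign $K$ good frames in $[0,1]$, in order, to the $K$
periods of $x$ in $[0,1]$. While $x$ waits at $\mathbf 0$, the trace $y$ can
advance freely, because $\norm{y}\le1$. To traverse a period of $x$, first
advance $y$ to the fraction $\frac14$ of the assigned frame, where its value is
$(-1,0,\dots,0)$. Then advance $x$ to $(-2,1,\dots,1)$. Next advance both traces
linearly, $x$ to $(2,1,\dots,1)$ and $y$ to $(1,0,\dots,0)$. Finally advance $x$
to $\mathbf 0$. The mismatch is at most $1$ at both ends of each of the last
three moves, and hence throughout them by convexity. After the last period,
advance $y$ to time $1$. This curve joins $(0,0)$ to $(1,1)$ within the unit
square, so its lags lie in $[-1,1]$. Repeating it gives a $(1,1)$-matching.

Conversely, suppose that a retiming $\rt$ has cost less than $2$. In each period
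of $x$, the value $y_0(\rt(t))$ is negative at the fraction $\frac13$ and
positive at the fraction $\frac23$. So at some time $t$ in between, $\rt(t)$ is
the midpoint of a frame. For every $k\ge1$ we have $x_k(t)=1$, and hence
$y_k(\rt(t))\ne-1$. The frame is therefore good. Since $\rt$ is injective,
different periods give different frames. For an integer $\ell$, the $K\ell$
periods in $[0,\ell]$ are mapped into $[0,\ell+2]$, which contains $S(\ell+2)$
good frames. Thus $K\ell\le S(\ell+2)$ for all $\ell$, and so $K\le S$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

In a fixed dimension, and given the gcd of the periods, the Skorokhod distance
between two polygonal lassos can be compared with a threshold in quadratic time,
and computed exactly with two further logarithmic factors. The reason is that
free staircases are closed under pointwise minimum and maximum. This separates
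the timing constraint into two one-sided problems, each solved by following
pointers in the folded diagram, and a test in each cell recombines them.

Two questions remain open. Theorem~\ref{thm:hard} uses an unbounded number of
periods, and we do not know the complexity for multi-rate traces with a fixed
number of them, even two per trace. It would also be useful to treat traces with
drift, for which $x(t+P)=x(t)+c$, such as clocks or unwrapped phase angles.
Theorem~\ref{thm:minmax} applies to them, but their free space is no longer
periodic in each variable.

\end{document}
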